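# Conformal Posterior Sampling with a Shared Potential: Sharp Asymptotic Limits against Best-of-N

Claude

*Autonomous unpublished manuscript*

## Abstract

Emmenegger, Olausson, Solar-Lezama and Podimata control hallucinations by mixing a language model with an abstention response and conditioning on a high score. We determine how far this approach can be improved when the threshold is replaced by any potential, possibly random or learned, that depends only on the score and is shared across prompts. We assume calibrated scores and a risk level $\alpha\le 1-2/e$. We compare the answer rate of the exact posterior with that of optimal selection among a geometric number of draws with mean $N$.

The dynamic range of a potential determines its sampling cost up to constants. If this range is at most $(N+1)^k$ in geometric mean, with $k\ge1$, the best worst-case ratio of answer rates converges to $1-1/U(k)$ as $N\to\infty$. Here $U(k)$ is the expected number of uniform $[0,1]$ variables needed for their sum to exceed $k$. At equal cost, the limiting ratio $1/2$ of a fixed threshold can therefore be raised to $1-1/e$ and no further. A limiting ratio of $1-\varepsilon$ requires the exponent $k=\frac1{2\varepsilon}-\frac13+o(1)$. Even coming within $\varepsilon$ of the better of two draws can require range $e^{\Omega(1/\varepsilon)}$.

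## 1 Introduction

Conformal methods bound the probability that a language model (LM) says something false. Since refusing to answer is always safe, methods with the same guarantee must be compared by how useful they remain.

Mohri and Hashimoto (2024) obtain the guarantee by deleting doubtful claims. Emmenegger et al. (2026), henceforth EOSP, change the sampling distribution instead. They give an abstention response prior mass $\beta$, multiply the prior by the potential $\mathbf 1\{S\ge\tau\}$ of a score $S$, and calibrate one threshold $\tau$ for all prompts so that

$$\mathbb E[\ell(x_{\rm test},y_{\rm test})]\le\alpha. \tag{1}$$

This design leaves much to tune. One could soften the threshold, randomize it, learn an arbitrary function of the score, or spend more computation by lowering $\beta$. It also has a simple competitor: draw $N$ responses, keep the highest-scoring one, and abstain if its score is too low. The competitor also returns unedited responses. Its loss is monotone in the cutoff, so conformal risk control (Angelopoulos et al., 2024) applies to it directly.

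This leads to our question: *with the **best possible shared potential**, how much **computation** does posterior sampling need to answer as often as best-of-$N$ at the same risk?*

In the worst case, no fixed polynomial in $N$ closes the gap, even for a calibrated scorer and unlimited calibration data. A score that is excellent for a hard prompt is mediocre for an easier one. To favor the best responses to both, the potential must rise by a factor of about $N$ twice. These factors multiply across levels of difficulty, and their product is the cost of sampling. We prove that no potential of the score avoids this effect, and we find the exact limiting trade-off.

### 1.1 Roadmap and Contributions

**Modeling.** Section 2 defines posterior samplers with arbitrary shared potentials and identifies their cost with the range of the potential. We work with calibrated scores, the setting that EOSP use to motivate their method.

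**The optimal trade-off.** Section 3 proves the limiting ratio $1-1/U(k)$ for every $k\ge1$ and $\alpha\le1-2/e$. A randomly shifted staircase of thresholds guarantees this ratio for every $N$. The matching impossibility result holds as $N\to\infty$. It uses an exponential family of prompts on which the gain of any potential is bounded by a telescoping integral.

**Case studies.** Section 4 shows that truncated Gaussian scores already force an exponential cost against best-of-two. It also finds the exact worst-case ratio of a fixed threshold at equal cost: $(1+\sqrt\beta)/2$, for continuous scores and $\alpha<(1-\sqrt\beta)/2$.

## 2 Preliminaries and Modeling

### 2.1 Calibrated Instances

An *instance* consists of a distribution of prompts $x$ and, for each $x$, a law $p(\cdot\mid x)$ of responses. Each response carries a score $S\in[0,1]$ and a loss $\ell\in\{0,1\}$. The scorer may be randomized. The instance is *calibrated* if

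$$\mathbb E[\ell\mid x,S]=1-S. \tag{2}$$

It has *continuous scores* if the law of $S$ given $x$ has no atoms.

EOSP (Appendix A) derive (2) from stepwise calibration of claim scores and a conditional independence assumption. Conversely, any family of score laws can be realized under their assumptions: draw $S$, and let the response be a single claim that is true with probability $S$. To construct an instance, it therefore suffices to specify the score laws.

All procedures below choose among responses using only the prompt, the scores and independent randomness. Let $A$ be the event that a procedure answers, and let $S$ be the score it returns. By (2), its *answer rate*, *risk* and *probability of a correct answer* are

$$W=\mathbb P(A),\qquad R=\mathbb E[(1-S)\mathbf 1_A],\qquad G=W-R=\mathbb E[S\mathbf 1_A].$$

### 2.2 Posteriors with a Shared Potential

A *potential* is a bounded measurable function $w:[0,1]\to[0,\infty)$, not necessarily monotone. Its posterior is

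$$p^w(dy\mid x)=\frac{w(S)\,p(dy\mid x)}{Z(x)},\qquad p^w(\texttt{abstain}\mid x)=\frac1{Z(x)},\qquad Z(x)=1+\mathbb E[w(S)\mid x].$$

This notation absorbs the abstention mass. The population posterior of EOSP is the case $w=\frac{1-\beta}{\beta}\mathbf 1\{S\ge\tau\}$. The *range* of $w$ is

$$\Gamma(w)=\frac{1+\sup w}{1+\inf w},$$

which equals $1/\beta$ for a threshold $\tau\in(0,1]$. The following standard fact, proved in Appendix A.1, explains why range measures cost.

**Lemma 2.1 (Range is cost).** *Rejection sampling draws exactly from $p^w$ with at most $\Gamma(w)$ model calls in expectation. Conversely, suppose an algorithm accesses the model only through independent scored draws, and its output is within total variation $1/8$ of $p^w$ for every model. Then the supremum over models of its expected number of calls is at least $(\Gamma(w)-2)/4$.*

A *posterior sampler* draws a random potential $w$, independently of the test prompt, and then samples from $p^w$. The law of $w$ may depend on the instance. This covers every procedure that learns a potential from data independent of the test prompt, and in that case $R\le\alpha$ is the guarantee (1). The sampler's *budget* is

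$$\Lambda=\mathbb E\log\Gamma(w).$$

Since $\mathbb E\,\Gamma(w)\ge e^\Lambda$, a lower bound on the budget also bounds the expected range.

### 2.3 The Selection Benchmark

A *selector* sees the prompt and the scores of $D$ independent draws. It returns one draw or abstains. *Best-of-$N$* is the selector that returns the highest-scoring draw whenever $D\ge1$.

Unless stated otherwise, $D$ is geometric on $\{0,1,\dots\}$ with integer mean $N\ge1$. This is the number of LM responses that the mixture prior with $\beta=1/(N+1)$ produces before its first abstention. A set of responses with probability $B$ is hit by some draw with probability

$$f(B)=\frac{NB}{1+NB}. \tag{3}$$

With exactly $N$ draws, the probability is $1-(1-B)^N\ge f(B)$.

Let $\mathrm{SEL}_N(\alpha)$ be the supremum of $W$ over selectors with $R\le\alpha$. Let $\mathrm{POST}_{N,k}(\alpha)$ be the supremum of $W$ over posterior samplers with $R\le\alpha$ and $\Lambda\le k\log(N+1)$. We study

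$$\rho_N(k,\alpha)=\inf_{\text{calibrated instances}}\ \frac{\mathrm{POST}_{N,k}(\alpha)}{\mathrm{SEL}_N(\alpha)}.$$

## 3 Methodology: Optimizing over All Potentials

We first give an inequality that constrains every potential. We then construct a sampler, and finally show that the inequality is tight for it on a suitable instance.

**A constraint on every potential.** Suppose that prompts differ by an exponential tilt of their score distribution.

**Lemma 3.1.** *Let $\mu$ be a probability measure on $[0,1]$. Let the prompt $\theta$ be uniform on an interval of length $T$, and let the score $V$ have law proportional to $e^{-\theta v}\mu(dv)$. Write $\bar V$ for the mean score of the base model, averaged over prompts. Then every posterior sampler with budget $\Lambda$ satisfies*

$$\mathbb E[V\mathbf 1_A]\le\bar V+\Lambda/T.$$

The proof, in Appendix A.3, is Tweedie's formula (Robbins, 1956; Efron, 2011) integrated over prompts. The gain at $\theta$ is at most $-(\log Z)'(\theta)$, so the total gain is at most $\log\Gamma(w)$, whatever the shape of $w$. Best-of-$N$ faces no such constraint.

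**A staircase of thresholds.** For independent uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$, define the renewal function

$$U(u)=\mathbb E\min\{n\ge1:\xi_1+\dots+\xi_n>u\}\quad(u\ge0),\qquad U(u)=0\quad(u<0).$$

Our sampler adds about $k$ thresholds with geometrically growing weights. Like that of EOSP, it has a single scalar to tune.

> **Algorithm 1: Randomized Staircase Posterior**
>
> **Require:** $N\ge1$, exponent $k\ge1$, scale $\lambda>0$, prompt $x$.
> 1. Draw $\xi$ uniformly from $[0,1)$ and set $J=\lceil k-\xi\rceil$.
> 2. For $j=1,\dots,J$, set $v_j=U(\xi+j-1)/U(k)$ and $\tau_j=1-\lambda(1-v_j)$.
> 3. Set $w(s)=\sum_{j=1}^J N^j\,\mathbf 1\{s\ge\tau_j\}$.
> 4. **Return** a draw from $p^w(\cdot\mid x)$.

Here $\Gamma(w)\le(N+1)^J$ and $\mathbb EJ=k$, so the budget is at most $k\log(N+1)$. For integer $k$, we always have $\Gamma(w)\le(N+1)^k$.

**Theorem 3.2 (Optimal trade-off for shared potentials).** *Fix a real number $k\ge1$.*

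*(a) For every $N\ge1$, every $\alpha\in(0,1)$ and every calibrated instance, the supremum of the answer rate of Algorithm 1, over scales $\lambda$ with risk at most $\alpha$, is at least*

$$\Big(1-\frac1{U(k)}\Big)\,\mathrm{SEL}_N(\alpha).$$

*(b) There are constants $C_k,N_k$ such that the following holds for all $N\ge N_k$ and $0<\alpha\le1-2/e$. There is a calibrated instance with continuous scores on which best-of-$N$ has risk at most $\alpha$, with either a geometric number of draws or exactly $N$. On this instance, every posterior sampler with $R\le\alpha$ and $\Lambda\le k\log(N+1)$ has*

$$W\le1-\frac1{U(k)}+C_k\frac{\log\log N}{\log N}.$$

The proof is in Appendix B. In part (b), selection among exactly $N$ draws meets the risk target without ever abstaining.

**Corollary 3.3.** *For $k\ge1$ and $0<\alpha\le1-2/e$,*

$$\lim_{N\to\infty}\rho_N(k,\alpha)=1-\frac1{U(k)}.$$

*The least $k$ for which this limit is at least $1-\varepsilon$ equals $\frac1{2\varepsilon}-\frac13+o(1)$ as $\varepsilon\to0$.*

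| Exponent $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $U(k)$ | $e$ | $e^2-e$ | 6.667 | 10.667 | 20.667 |
| Limiting ratio | 0.632 | 0.786 | 0.850 | 0.906 | 0.952 |

**Without a risk constraint.** The same constant governs the problem of simply maximizing the probability of a correct answer.

**Corollary 3.4.** *Fix $k\ge1$. On every calibrated instance, Algorithm 1 with $\lambda=1$ has $G\ge G_{\text{best-of-}N}-1/U(k)$. As $N\to\infty$, there are calibrated instances on which*

$$G_{\text{best-of-}N}\ge\frac{k+1}{U(k)}-o(1),\qquad\text{while}\qquad G\le\frac{k}{U(k)}+o(1)$$

*for every posterior sampler with $\Lambda\le k\log(N+1)$.*

At $k=1$, selection can thus give asymptotically twice as many correct answers as any shared potential.

## 4 Case Studies

### 4.1 Gaussian Scores

The instance in Theorem 3.2(b) is tuned to give the sharp constant, and it needs large $N$. The obstruction also appears for an ordinary score model and any fixed $N\ge2$. Let $m_N$ be the expected maximum of $N$ independent standard normal variables.

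**Proposition 4.1.** *Fix $N\ge2$ and $0<\alpha<1/2$. For all sufficiently large $\Lambda$, there is a calibrated instance with truncated Gaussian scores on which the best of exactly $N$ draws always answers and has risk at most $\alpha$. On this instance, every posterior sampler with budget at most $\Lambda$ and risk at most $\alpha$ has*

$$W\le1-\frac{m_N^2-o(1)}{4\Lambda}\qquad(\Lambda\to\infty).$$

Since $m_2=1/\sqrt\pi$, a worst-case guarantee within $\varepsilon$ of best-of-two requires range $\exp\big((1-o(1))/(4\pi\varepsilon)\big)$. The proof is in Appendix C.1.

### 4.2 A Fixed Threshold

We next locate the potential of EOSP on this scale. With $\beta=1/(N+1)$ it is $w=N\mathbf 1\{S\ge\tau\}$, which corresponds to $k=1$. We also consider their *empirical posterior*, which replaces $p(\cdot\mid x)$ by the empirical law of $M$ draws.

**Theorem 4.2.** *Let $\beta=1/(N+1)$.*

*(a) For every $\alpha\in(0,1)$ and every calibrated instance with continuous scores, some threshold posterior with abstention mass $\beta$ has $R\le\alpha$ and*

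$$W\ge\frac{1+\sqrt\beta}{2}\,\mathrm{SEL}_N(\alpha).$$

*(b) If $0<\alpha<(1-\sqrt\beta)/2$, this constant is optimal. There are such instances with $\mathrm{SEL}_N(\alpha)\ge1-\sqrt\beta-\varepsilon$, for any $\varepsilon>0$, on which every fixed threshold with $R\le\alpha$ has $W\le(1-\beta)/2$. On these instances, a fixed threshold with $R\le\alpha$ has $W\le1/2$ for every other abstention mass, and also for the empirical posterior with any $M$.*

The proof is in Appendix C.2. As $N\to\infty$, a fixed threshold has ratio $1/2$, and neither a smaller abstention mass nor more particles improves it.

## 5 Related Work

**Reward tilting and best-of-$N$.** Yang et al. (2024) show that best-of-$N$ and an exponential tilt are asymptotically equivalent for a memoryless model with additive rewards. Our gap arises because one potential must serve many prompts. Block and Polyanskiy (2023) and Zhu and Lu (2026) prove lower bounds on the cost of sampling from prescribed targets, and Lemma 2.1 is an elementary result of that kind. Theorem 3.2(b) instead optimizes over the target: it bounds the utility of every affordable posterior with a shared potential. Huang et al. (2025) shift rewards by a prompt-specific constant, and Balashankar et al. (2024) transform them to within-prompt quantiles. Our result gives the worst-case cost of omitting such a step.

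**Pricing and procurement.** The constants at $k=1$ are known from mechanism design. In budget-feasible procurement (Singer, 2010), Anari et al. (2014) show that in large markets a single price achieves $1/2$ and the optimal truthful mechanism achieves $1-1/e$. Algorithm 1 at $k=1$ is their allocation rule $\ln(e-x)$, read as a random threshold. It is also the minimax-regret random price of Bergemann and Schlag (2008). Our achievability proof extends this equalization idea to several levels. Their impossibility results rest on incentive constraints, and Lemma 3.1 plays the role that the payment identity of Myerson (1981) plays there. We know of no earlier appearance of the curve $1-1/U(k)$ for $k>1$.

**Assortment optimization.** The posterior $p^w$ is a mixed logit model, with prompts as customer types and abstention as the outside option. Thresholds are revenue-ordered assortments, and soft potentials are the refined assortments of Berbeglia et al. (2021). They prove tight revenue ratios in terms of the numbers of products and types and the spread of revenues. Gallego and Berbeglia (2021) compare with a clairvoyant seller, an analogue of our selector. Our results add a risk constraint and determine the dependence on the range of the weights.

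## 6 Discussion: Limitations & Future Directions

**Sharing the potential.** The restriction to shared potentials is necessary. For continuous scores, put $B_x(s)=\mathbb P(S\ge s\mid x)$. Differentiating (3) shows that best-of-$N$ with cutoff $\tau$ is itself the posterior of the prompt-dependent potential

$$w_x(s)=\frac{N(1+NB_x(\tau))}{(1+NB_x(s))^2}\,\mathbf 1\{s\ge\tau\},$$

whose range is at most $(N+1)^2$.

**Exact and empirical posteriors.** Theorem 3.2(b) concerns the population posterior. It cannot extend to all finite-particle schemes, because resampling $N$ particles with weights $e^{cS}$ tends to the best of those $N$ as $c\to\infty$. A crude approximation of a steep posterior can therefore outperform every exact posterior of comparable cost.

**Scope.** Our positive results are population statements for calibrated scores, and we do not analyze learning $\lambda$ from data. The negative results are worst-case, and the error term in Theorem 3.2(b) decays slowly. They do not predict the gap on a given benchmark. For noninteger $k$, Algorithm 1 randomizes the range. The sharp constant under an almost sure bound $\Gamma\le(N+1)^k$ remains open in that case.

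## References

- N. Anari, G. Goel, A. Nikzad (2014). Mechanism design for crowdsourcing: an optimal $1-1/e$ competitive budget-feasible mechanism for large markets. *FOCS*. arXiv:1405.2452.
- A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster (2024). Conformal risk control. *ICLR*.
- A. Balashankar et al. (2024). InfAlign: inference-aware language model alignment. arXiv preprint.
- G. Berbeglia, A. Flores, G. Gallego (2021). The refined assortment optimization problem. arXiv:2102.03043.
- D. Bergemann, K. Schlag (2008). Pricing without priors. *Journal of the European Economic Association*.
- A. Block, Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- B. Efron (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*.
- N. Emmenegger, T. X. Olausson, A. Solar-Lezama, C. Podimata (2026). Conformal language modeling via posterior sampling. arXiv:2606.03731.
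- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.
- G. Gallego, G. Berbeglia (2021). The limits of personalization in assortment optimization. arXiv preprint.
- A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. Foster (2025). Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.
- C. Mohri, T. Hashimoto (2024). Language models with conformal factuality guarantees. *ICML*.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research*.
- H. Robbins (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- Y. Singer (2010). Budget feasible mechanisms. *FOCS*.
- J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, A. Beirami (2024). Asymptotics of language model alignment. *ISIT*.
- Y. Zhu, Y. Lu (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

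## A Auxiliary Results

### A.1 Proof of Lemma 2.1

Let $\bar w=\sup w$. In each round, abstain with probability $1/(1+\bar w)$. Otherwise draw a response and accept it with probability $w(S)/\bar w$. The output has law $p^w$. A round ends the procedure with probability $Z(x)/(1+\bar w)\ge1/\Gamma(w)$, which proves the first claim.

For the converse, assume $\Gamma(w)>2$. Take scores $s_0,s_1$ with $\gamma=(1+w(s_1))/(1+w(s_0))>2$, and put $q=1/(\gamma-1)$. Model 0 always emits score $s_0$. Model 1 emits $s_1$ with probability $q$ and otherwise behaves as model 0.

Since $q\,w(s_1)\ge1+w(s_0)$, the posterior probability of $s_1$ is at least $1/2$ under model 1. It is zero under model 0. The algorithm's two output laws are therefore at distance at least $1/4$.

Let $Q$ be its number of calls under model 0. Couple the two runs so that they agree until $s_1$ is drawn. They then differ with probability at most $q\,\mathbb EQ$, so $\mathbb EQ\ge(\gamma-1)/4$. Let $\gamma\to\Gamma(w)$. ∎

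### A.2 The Renewal Function

Conditioning on $\xi_1$ gives

$$U(u)=1+\int_{u-1}^uU(t)\,dt\qquad(u\ge0). \tag{4}$$

Thus $U(0)=1$, and $U$ is locally Lipschitz on $[0,\infty)$. For $u>0$ with $u\ne1$, its derivative is

$$g(u):=U(u)-U(u-1).$$

In particular, $U(u)=e^u$ on $[0,1]$ and $U(u)=e^u-(u-1)e^{u-1}$ on $[1,2]$.

**Lemma A.1.**

1. *$g(u)\ge1$ for $u\ge0$.*
2. *$\int_0^uU(u-t)g(t)\,dt=uU(u)$ for $u\ge0$.*
3. *$U(u)\ge e(u+1)/2$ for $u\ge1$.*
4. *$U(u)=2u+2/3+o(1)$ as $u\to\infty$.*

*Proof.* (1) The function $U$ is nondecreasing, so (4) gives $U(u)\ge1+U(u-1)$.

(2) Since $U'\le U$, we have $U(u)\le e^u$, and the Laplace transforms below exist for $z>1$. Put $F(z)=z-1+e^{-z}$. By (4), $\hat U=1/F$, and so $\hat g=(1-e^{-z})/F=F'/F$. Therefore $\hat U\hat g=F'/F^2=-\hat U'$, which is the transform of $uU(u)$. Both sides of the claim are continuous, so they agree everywhere.

(3) On $[1,2]$, the function $g(u)=e^{u-1}(e-u)$ is log-concave, and its endpoint values $e-1$ and $e(e-2)$ exceed $e/2$. On $[1,\infty)$, $g$ is continuous and satisfies $g(u)=\int_{u-1}^ug$. At a first point $u>2$ with $g(u)=e/2$, it would be an average of larger values, which is impossible. Hence $g>e/2$ on $[1,\infty)$. Integrate from $U(1)=e$.

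(4) For a nonarithmetic positive step $X$ with finite variance, the renewal function satisfies $U(u)-u/\mathbb EX\to\mathbb EX^2/(2(\mathbb EX)^2)$ (Feller, 1971, Section XI.3). Here $\mathbb EX=1/2$ and $\mathbb EX^2=1/3$. ∎

### A.3 Proof of Lemma 3.1

Let the interval be $[\theta_0,\theta_1]$. Condition on $w$, which leaves $\theta$ uniform. Write $\mathbb E_\theta$ for expectation under the base model at $\theta$, and put $\bar v(\theta)=\mathbb E_\theta V$. Since $V$ and $w$ are bounded, we may differentiate $Z(\theta)=1+\mathbb E_\theta w(V)$ under the integral:

$$Z'(\theta)=\mathbb E_\theta\big[(\bar v(\theta)-V)\,w(V)\big]. \tag{5}$$

Hence the posterior at $\theta$ satisfies

$$\mathbb E[V\mathbf 1_A\mid\theta,w]=\frac{\mathbb E_\theta[Vw(V)]}{Z(\theta)}=\bar v(\theta)\frac{Z(\theta)-1}{Z(\theta)}-\frac{Z'(\theta)}{Z(\theta)}\le\bar v(\theta)-(\log Z)'(\theta).$$

Averaging over $\theta$ gives

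$$\mathbb E[V\mathbf 1_A\mid w]\le\bar V+\frac1T\log\frac{Z(\theta_0)}{Z(\theta_1)}\le\bar V+\frac{\log\Gamma(w)}T. \tag{6}$$

Now average over $w$. ∎

### A.4 From a Gap in Score to a Gap in Answer Rate

**Lemma A.2.** *Consider an instance with scores $V\in[0,1]$. Suppose best-of-$N$ has $\mathbb E[V\mathbf 1_A]\ge G_1$, while every posterior sampler with budget at most $\Lambda$ has $\mathbb E[V\mathbf 1_A]\le G_0$. Let $0<\alpha\le1-G_1$, and form the calibrated instance with scores*

$$S=1-\frac{\alpha}{1-G_1}(1-V).$$

*On it, best-of-$N$ has risk at most $\alpha$. Every posterior sampler with budget at most $\Lambda$ and risk at most $\alpha$ has $W\le1-(G_1-G_0)$.*

*Proof.* The map $V\mapsto S$ is increasing and takes values in $[0,1]$. It does not change best-of-$N$. A potential of $S$ is a potential of $V$ whose range is no larger. Every procedure has

$$R=\frac{\alpha}{1-G_1}\big(W-\mathbb E[V\mathbf 1_A]\big).$$

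For best-of-$N$ this is at most $\alpha$, because $W\le1$. For a posterior sampler, $R\le\alpha$ gives $W\le1-G_1+G_0$. ∎

## B Deferred Proofs from Section 3

Throughout this appendix, $\delta=1/U(k)$.

### B.1 Proof of Theorem 3.2(a)

Fix $\lambda$ and put $r=1-(1-S)/\lambda\le1$, so that $S\ge\tau_j$ exactly when $r\ge v_j$. Let $r^*$ be the largest value of $r$ among the selector's draws, with $r^*=-\infty$ if there are none. Write $W_\lambda,R_\lambda$ for the answer rate and risk of Algorithm 1.

*Step 1: Each level is reached as often as under selection.* Fix $x$ and $\xi$. Let $w_0=0$ and $w_j=N+\dots+N^j$, so that $w_j=N(1+w_{j-1})$. Let $B_j$ be the base probability of $r\ge v_j$. The potential is at least $w_j$ on this event and at most $w_{j-1}$ off it. By (3),

$$\mathbb P(A,\ r\ge v_j\mid x,\xi)\ge\frac{w_jB_j}{1+w_{j-1}+w_jB_j}=\frac{NB_j}{1+NB_j}=\mathbb P(r^*\ge v_j\mid x,\xi).$$

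*Step 2: Average over the shift.* Put $v_0=0=\delta U(\xi-1)$. Then $v_j-v_{j-1}=\delta g(\xi+j-1)$. Every returned response has $r\ge v_1>0$, and hence

$$r\ge\sum_{j=1}^J(v_j-v_{j-1})\mathbf 1\{r\ge v_j\}.$$

As $\xi$ ranges over $[0,1)$ and $j$ over $1,\dots,J$, the point $\xi+j-1$ covers $[0,k)$ exactly once. Step 1 and the substitution $v=\delta U(u)$ give

$$W_\lambda-\frac{R_\lambda}\lambda=\mathbb E[r\mathbf 1_A]\ge\int_0^k\delta g(u)\,\mathbb P\big(r^*\ge\delta U(u)\big)\,du=\int_\delta^1\mathbb P(r^*\ge v)\,dv=\mathbb E(r^*-\delta)_+. \tag{7}$$

Now take any selector, with answer event $A'$, answer rate $W'$ and risk $R'\le\alpha$. Its output satisfies $(r-\delta)\mathbf 1_{A'}\le(r^*-\delta)_+$. Taking expectations and using (7),

$$W_\lambda\ge(1-\delta)W'+\frac{R_\lambda-\alpha}{\lambda}. \tag{8}$$

*Step 3: Choose the scale.* Returned responses have $1-S\le\lambda$, so $R_\lambda\to0$ as $\lambda\to0$.

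The map $\lambda\mapsto R_\lambda$ is continuous. To see this, fix $\lambda_0>0$ and $x$. Each $\tau_j$ is strictly increasing in $\xi$, so for all but countably many $\xi$, no threshold is an atom of the score law. For these $\xi$, the conditional risk is continuous at $\lambda_0$. Bounded convergence then applies.

If $R_\lambda=\alpha$ for some $\lambda$, then (8) proves the claim. Otherwise $R_\lambda<\alpha$ for all $\lambda$, and the claim follows by letting $\lambda\to\infty$ in (8). ∎

### B.2 Proof of Theorem 3.2(b)

We first build an exponential family and establish its properties. Define a nonincreasing function $m:[0,1]\to[0,\infty)$ by

$$m(v)=U(k-1)\quad(0\le v\le\delta),\qquad m\big(\delta U(u)\big)=U(k-1-u)\quad(0\le u\le k).$$

This is well defined because $u\mapsto\delta U(u)$ is an increasing bijection from $[0,k]$ onto $[\delta,1]$. Put

$$\nu(v)=\int_0^vm(t)\,dt,\qquad h_\theta(v)=\nu(v)-\theta v,\qquad I=1-\delta U(k-1)=\delta g(k)>0.$$

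The prompt $\theta$ is uniform on $[0,U(k)]$. For a parameter $L>0$ chosen below, the score $V$ has density

$$\frac{e^{Lh_\theta(v)}}{C(\theta)}\quad\text{on }[0,1],\qquad C(\theta)=\int_0^1e^{Lh_\theta(v)}\,dv.$$

For $\theta\ge1$, let $u\in[0,k]$ solve $\theta=U(k-u)$. For $\theta<1$, let $u=k$. In both cases define

$$a_\theta=\delta U(u-1),\qquad z_\theta=\delta U(u).$$

The first point will be a mode of the score. The second will be a level that best-of-$N$ nearly reaches.

**Lemma B.1.**

1. *The function $h_\theta$ is concave and is maximized at $a_\theta$. Also, $z_\theta-a_\theta\ge\delta$.*
2. *$h_\theta(a_\theta)-h_\theta(z_\theta)\le I$ for every $\theta$.*
3. *$\mathbb E z_\theta=(k+1)\delta$ and $\nu(1)=k(1-I)$.*

*Proof.* (1) Concavity holds because $m$ is nonincreasing. There are three cases for the maximizer.

- If $u<1$, then $\theta>U(k-1)\ge m$, so the maximum is at $0=a_\theta$.
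- If $\theta\ge1$ and $u\ge1$, then $m(a_\theta)=U(k-u)=\theta$. So $m-\theta$ is nonnegative to the left of $a_\theta$ and nonpositive to the right.
- If $\theta<1$, then $m\ge1$ up to $a_\theta=\delta U(k-1)$, and $m=0$ beyond it.

Finally, $z_\theta-a_\theta=\delta g(u)\ge\delta$ by Lemma A.1(1).

(2) For $\theta<1$, the difference equals $\theta(1-a_\theta)=\theta I\le I$.

For $\theta\ge1$, regard $\theta$, $a=a_\theta$ and $z=z_\theta$ as functions of $u\in[0,k]$. The function $H(\theta)=\max_vh_\theta(v)$ is convex and Lipschitz, with subgradient $-a_\theta$. Hence $H'(\theta)=-a_\theta$ outside a countable set. The difference to be bounded,

$$\Delta(u)=H(\theta)-\nu(z)+\theta z,$$

is Lipschitz in $u$. For almost every $u$,

$$\theta'=-g(k-u),\qquad z'=\delta g(u)=z-a,\qquad\theta-m(z)=g(k-u).$$

Consequently, for almost every $u$,

$$\Delta'(u)=\theta'(z-a)+(\theta-m(z))\,z'=0.$$

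At $u=0$ we have $\theta=1/\delta$, $H(\theta)=0$ and $z=\delta$. So $\Delta(u)=\Delta(0)=1-\delta U(k-1)=I$.

(3) Split the integral over $\theta$ at $1$, substitute $\theta=U(k-u)$, and apply Lemma A.1(2):

$$\mathbb Ez_\theta=\delta\Big(1+\delta\int_0^kU(u)g(k-u)\,du\Big)=\delta(1+k).$$

Similarly, substituting $v=\delta U(u)$,

$$\nu(1)=\delta U(k-1)+\delta\int_0^{k-1}U(k-1-u)g(u)\,du=k\delta U(k-1)=k(1-I).\qquad∎$$

#### Main Proof of Theorem 3.2(b)

Set $\eta=1/\log N$ and $L=\log(N\eta^2)/I$. Take $N$ large enough that $\eta\le\delta$ and $L>0$.

*Step 1: Selection.* By Lemma B.1(1) and (2), we have $h_\theta\ge h_\theta(a_\theta)-I$ on $[z_\theta-\eta,z_\theta]$. Also $C(\theta)\le e^{Lh_\theta(a_\theta)}$. This interval therefore has base probability at least

$$\eta e^{-LI}=\frac1{N\eta}.$$

By (3), some draw lands in it with probability at least $1/(1+\eta)\ge1-\eta$. The same holds with exactly $N$ draws. By Lemma B.1(3), best-of-$N$ satisfies

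$$\mathbb E[V\mathbf 1_A]\ge(1-\eta)(\mathbb Ez_\theta-\eta)\ge(k+1)\delta-2\eta=:G_1. \tag{9}$$

*Step 2: The base model.* The mean score at $\theta$ is $-(\log C)'(\theta)/L$. Since $0\le\nu\le\nu(1)$,

$$C(0)\le e^{L\nu(1)},\qquad C(1/\delta)\ge\int_0^1e^{-Lv/\delta}\,dv\ge\frac1{1+L/\delta}.$$

Averaging over $\theta\in[0,1/\delta]$ and using Lemma B.1(3),

$$\bar V=\frac\delta L\log\frac{C(0)}{C(1/\delta)}\le\delta k(1-I)+\frac\delta L\log(1+L/\delta).$$

*Step 3: Every posterior sampler.* The parameter $L\theta$ is uniform on an interval of length $T=L/\delta$. Apply Lemma 3.1 with $\mu(dv)\propto e^{L\nu(v)}dv$. Every sampler with budget at most $k\log(N+1)$ has

$$\mathbb E[V\mathbf 1_A]\le\delta k(1-I)+\delta I\,\frac{k\log(N+1)+\log(1+L/\delta)}{\log N-2\log\log N}=:G_0.$$

Since $L=O_k(\log N)$,

$$G_0=k\delta+O_k\Big(\frac{\log\log N}{\log N}\Big). \tag{10}$$

*Step 4: Match the risk level.* Lemma A.1(3) gives $G_1\le(k+1)\delta\le2/e$, so $\alpha\le1-G_1$. Lemma A.2 now gives the required instance, on which

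$$W\le1-(G_1-G_0)=1-\delta+O_k\Big(\frac{\log\log N}{\log N}\Big).\qquad∎$$

**Remark.** Rejection sampling incurs this cost on the hard instance itself. In the notation of Appendix A.3, equation (5) gives $|(\log Z)'|\le1$. The expected number of rounds at $\theta$ is therefore

$$\frac{1+\sup w}{Z(\theta)}\ge\frac{Z(\theta_0)}{Z(\theta_1)}\,e^{-(\theta_1-\theta)}.$$

Its average over $\theta$ is at least $Z(\theta_0)/((1+T)Z(\theta_1))$. By (6) and Jensen's inequality, Theorem 3.2(b) remains true, with a larger $C_k$, if the budget constraint is replaced by a bound of $(N+1)^k$ on the mean number of rounds on this instance.

### B.3 Proofs of Corollaries 3.3 and 3.4

Theorem 3.2(a) gives $\rho_N(k,\alpha)\ge1-\delta$. On the instance of part (b), $\mathrm{SEL}_N(\alpha)=N/(N+1)$, which gives the matching upper limit. Since $U$ is continuous and strictly increasing on $[0,\infty)$, the least exponent solves $U(k)=1/\varepsilon$ when $\varepsilon\le1/e$. Lemma A.1(4) gives its expansion. This proves Corollary 3.3.

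At $\lambda=1$ we have $r=S$, so (7) gives the first claim of Corollary 3.4. The second follows from (9) and (10) on the calibrated instance with $S=V$. ∎

## C Deferred Proofs from Section 4

### C.1 Proof of Proposition 4.1

Put $\sigma=m_N/(2\Lambda)$. Let the prompt $c$ be uniform on $[0,1]$, and let $V$ be $\mathcal N(c,\sigma^2)$ conditioned on $[0,1]$. This is the setting of Lemma 3.1 with $\theta=-c/\sigma^2$ and $T=\sigma^{-2}$. By symmetry, $\bar V=1/2$. Every sampler with budget at most $\Lambda$ thus has

$$\mathbb E[V\mathbf 1_A]\le\frac12+\sigma^2\Lambda=\frac12+\frac{m_N^2}{4\Lambda}=:G_0.$$

Fix $c\in(0,1)$. As $\sigma\to0$, the variable $(V-c)/\sigma$ is a standard normal conditioned on an interval that increases to $\mathbb R$. Hence the nonnegative quantity

$$\frac{\mathbb E[\max_{i\le N}V_i\mid c]-\mathbb E[V\mid c]}{\sigma}$$

tends to $m_N$. By Fatou's lemma, the best of exactly $N$ draws has mean score at least

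$$G_1=\frac12+\sigma\,(m_N-o(1))=\frac12+\frac{m_N^2-o(1)}{2\Lambda}.$$

For large $\Lambda$ we have $\alpha\le1-G_1$. Apply Lemma A.2, whose affine map keeps the scores truncated Gaussian. ∎

### C.2 Proof of Theorem 4.2

**Part (a).** Put $t=1-\tau$ and $F_x(u)=\mathbb P(1-S\le u\mid x)$. With $f$ as in (3), the answer rate and risk at $x$ are

$$W_x=f(F_x(t)),\qquad R_x=W_x\int_0^t\Big(1-\frac{F_x(u)}{F_x(t)}\Big)du.$$

Both are zero if $F_x(t)=0$. The overall risk is continuous in $t$ and vanishes at $t=0$. If it is at most $\alpha$ at $t=1$, then $W=N/(N+1)\ge\mathrm{SEL}_N(\alpha)$ and we are done. Otherwise choose $t>0$ with $R=\alpha$.

Let $S^*$ be the highest score among the selector's draws, or $-\infty$ if there are none. Any selector satisfies

$$tW'-R'\le\mathbb E\big(t-(1-S^*)\big)_+=\mathbb E_x\int_0^tf(F_x(u))\,du. \tag{11}$$

For $0\le b\le B\le1$ with $B>0$, put $a=1+Nb$ and $q=1+NB\le1/\beta$. Since $a+q/a\ge2\sqrt q$,

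$$\frac{f(b)}{f(B)}-\frac bB=\frac{q+1-a-q/a}{q-1}\le\frac{\sqrt q-1}{\sqrt q+1}\le\frac{1-\sqrt\beta}{1+\sqrt\beta}.$$

Add $R=\mathbb E_xR_x$ to (11), and apply this bound with $b=F_x(u)$ and $B=F_x(t)$. The result is

$$tW'-R'+R\le\frac{2tW}{1+\sqrt\beta}.$$

If $R'\le\alpha=R$, this gives $W\ge(1+\sqrt\beta)W'/2$.

**Part (b).** Put $t=2\alpha/(1-\sqrt\beta)<1$ and $b=\sqrt\beta/(1+\sqrt\beta)$, so that $f(b)=1-\sqrt\beta$. Take $0<\eta<\alpha$ with $t+2\eta<1$. There are two equally likely prompts.

- On the first, $1-S$ is uniform on $[0,\eta]$ with probability $b$, and uniform on $[t,t+\eta]$ otherwise.
- On the second, $1-S$ is uniform on $[t+\eta,t+2\eta]$.

Consider a selector that answers the first prompt only with a draw satisfying $1-S\le\eta$. This contributes $(1-\sqrt\beta)/2$ to its answer rate and at most $\eta$ to its risk. It answers the second prompt at random, contributing $(\alpha-\eta)/(t+2\eta)$ to its answer rate. This is feasible because that number is at most $(1-\beta)/2$. Its risk is at most $\alpha$, and its answer rate tends to $1-\sqrt\beta$ as $\eta\to0$.

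Now take a fixed threshold with any abstention mass $\beta'$, in either the population or the empirical posterior. If $1-\tau\le t+\eta$, the second prompt is almost surely unanswered, so $W\le(1-\beta')/2$.

Otherwise every response to the first prompt passes. That prompt contributes $W_1=(1-\beta')/2$ to the answer rate, and its returned response follows the base law. If $W_2$ is the contribution of the second prompt, then

$$\alpha\ge R\ge t\big((1-b)W_1+W_2\big).$$

It follows that

$$W\le\frac\alpha t+bW_1=\frac{1-\sqrt\beta}2+\frac{b(1-\beta')}2.$$

For $\beta'=\beta$, both cases give $W\le(1-\beta)/2$, and the ratio of this bound to $1-\sqrt\beta$ is $(1+\sqrt\beta)/2$. For arbitrary $\beta'$, both cases give $W\le1/2$, because $b\le\sqrt\beta$. ∎
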